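# Limits of total-mass tilting for vectors of two-parameter Poisson–Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson–Dirichlet process PD(σ, θ) arises from a σ-stable completely random measure by a change of measure depending on its total mass. Leisen and Lijoi applied this device to two stable measures joined by a Lévy copula. We ask when some function of the two total masses yields PD(σ, θ) marginals, for θ ≠ 0. For Lévy–Clayton copulas, including the one they use, no measurable function does. For any homogeneous Lévy copula with non-constant jump ratios, no function of moderate growth does, unless one of the ratios lies in an exceptional class of laws with finite mean and infinite variance. That class is left open. Without homogeneity the construction can succeed: if θ > 0 and the two measures consist of a common part plus independent gamma parts of mass c and sufficiently large rate, a suitable function exists if and only if c < 1.

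*Keywords:* Bayesian nonparametrics; Change of measure; Completely random measures; Lévy copula; Poisson–Dirichlet process

## 1. Introduction

Many nonparametric priors are obtained by reweighting the law of a completely random measure (CRM) with a function of its total mass and then normalizing. The main example is the two-parameter Poisson–Dirichlet process. Let $\tilde\mu$ be a σ-stable CRM with total mass $T$, where $0<\sigma<1$. For $\theta>-\sigma$ put

$$f(s)=\frac{\Gamma(\theta+1)}{\Gamma(\theta/\sigma+1)}\,s^{-\theta}.\tag{1}$$

Under the probability with density $f(T)$, the measure $\tilde\mu/T$ is a PD(σ, θ) process [14]. Other functions of $T$ give the Gibbs-type priors of index σ [4], and general tilted CRMs are studied in [10]. These priors are tractable because, given the total mass, the law of the jumps is unchanged.

For data from several samples one would like to combine this device with dependent CRMs. Such vectors have been built from Lévy copulas [8,12], from common and idiosyncratic components [13], and by compounding [5]. Leisen and Lijoi [11] proposed tilting two stable CRMs joined by a Lévy copula, and Zhu and Leisen [19] carried the proposal to higher dimensions. Poisson–Dirichlet marginals can also be obtained by stick-breaking [1], but the CRM construction promises explicit partition probabilities and posteriors.

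In [11] the change of measure is specified for each coordinate, and the partition probabilities are then computed with the joint density $f(T_1)f(T_2)$. This step needs attention. If $\psi$ is the joint Laplace exponent and $\theta>0$, then

$$\mathbb E[f(T_1)f(T_2)]=\frac{\sigma^2}{\Gamma^2(\theta/\sigma)}\int_{(0,\infty)^2}(st)^{\theta-1}e^{-\psi(s,t)}\,ds\,dt .$$

This equals one under independence. Otherwise $\psi(s,t)<s^\sigma+t^\sigma$, and it exceeds one. One might expect that renormalizing, or choosing another density $h(T_1,T_2)$, would produce the intended marginals. Our purpose is to find out how far the construction can be improved in this way. We know of no earlier result on which joint tilts have prescribed Poisson–Dirichlet marginals. The case θ = 0 involves no tilt and is unaffected.

For θ ≠ 0 and any Lévy–Clayton copula, we prove that no measurable $h$ works. The obstruction extends to homogeneous Lévy copulas with non-constant, non-exceptional jump ratios, when $h$ has moderate growth; these terms are defined below. It does not extend to all Lévy copulas. For θ > 0 we exhibit a non-homogeneous family with an explicit tilt, and find the exact parameter value at which tilts cease to exist.

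Section 2 reduces the problem to an equation for weighted sums of independent variables. Section 3 analyses this equation and treats homogeneous copulas. Section 4 removes the growth restriction for Lévy–Clayton copulas, and Section 5 contains the positive example. The complex-analytic part of the argument is in Appendix A.

## 2. Tilted vectors of stable CRMs

Throughout, $0<\sigma<1$, $\theta>-\sigma$ and $\theta\ne0$. Let α be a non-atomic probability on a Polish space $\mathbb X$, and let

$$\rho(dx)=\frac{\sigma}{\Gamma(1-\sigma)}\,x^{-1-\sigma}dx .$$

Let ν be a measure on $[0,\infty)^2\setminus\{0\}$ whose two marginals coincide with ρ on $(0,\infty)$. A Poisson process with intensity $\nu\otimes\alpha$ defines a pair $(\tilde\mu_1,\tilde\mu_2)$ of σ-stable CRMs. Write $T_i=\tilde\mu_i(\mathbb X)$, $\boldsymbol T=(T_1,T_2)$ and $\tilde p_i=\tilde\mu_i/T_i$.

A *tilt* is a measurable $h:(0,\infty)^2\to[0,\infty]$ with $\mathbb E\,h(\boldsymbol T)=1$. It is *admissible* if, under the probability with density $h(\boldsymbol T)$, both $\tilde p_1$ and $\tilde p_2$ are PD(σ, θ) processes with base measure α. Set

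$$H(a,b)=\mathbb E\,h(T_1+a,T_2+b),\qquad F(a)=\mathbb E f(T_1+a).$$

Since $T_1$ has all negative moments, $F$ is smooth on $[0,\infty)$. Since $\theta>-1$ and $\theta\neq0$,

$$F_N:=F^{(N)}(0)/N!\ne0\qquad\text{for every }N\ge0.\tag{2}$$

**Lemma 1.** *A tilt is admissible if and only if $\mathbb E[h(\boldsymbol T)\mid\tilde\mu_i]=f(T_i)$ for $i=1,2$. In that case, for all $n\geq1$ and all measurable $\varphi\ge0$,*

$$\int_{\{x_1,\dots,x_n>0\}}\varphi(\boldsymbol x)\,H\Big(\sum_jx_j,\sum_jy_j\Big)\prod_j\nu(dx_j,dy_j)=\int\varphi(\boldsymbol x)\,F\Big(\sum_jx_j\Big)\prod_j\rho(dx_j),\tag{3}$$

*and the same holds with the coordinates exchanged.*

**Proof.** By the law of large numbers for Poisson processes, the $k$th largest jump $J_k$ of $\tilde\mu_i$ satisfies $k\,\Gamma(1-\sigma)J_k^\sigma\to1$. Hence $T_i$, and so $\tilde\mu_i$, is almost surely a function of $\tilde p_i$. Two densities therefore give $\tilde p_i$ the same law exactly when their conditional expectations given $\tilde\mu_i$ agree.

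For (3), multiply both $h(\boldsymbol T)$ and $f(T_1)$ by the sum of φ over ordered $n$-tuples of distinct jumps of $\tilde\mu_1$. Take expectations and apply the multivariate Mecke formula [9, Theorem 4.4]. □

The Lévy copula is *homogeneous* when $\nu(cA)=c^{-\sigma}\nu(A)$ for $c>0$, that is, when the pair is jointly stable [8]. The restriction of ν to $\{x>0\}$ is then the image of $\rho\otimes\mathrm{law}(R_1)$ under $(x,r)\mapsto(x,xr)$, for a variable $R_1\ge0$ with $\mathbb ER_1^\sigma\le1$. Exchanging coordinates defines $R_2$. We call $R_1,R_2$ the *jump ratios*. Independence corresponds to $R_i\equiv0$ and complete dependence to $R_i\equiv1$. Admissible tilts plainly exist in these two cases.

Let $R^{(j)}$ be independent copies of $R=R_1$. By (3), the function $G(a,b)=H(a,b)-F(a)$ satisfies

$$\mathbb E\,G\Big(\sum_{j=1}^nx_j,\ \sum_{j=1}^nx_jR^{(j)}\Big)=0\tag{4}$$

for every $n$ and almost every $\boldsymbol x\in(0,\infty)^n$.

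We shall use Titchmarsh's convolution theorem [7, Section 4.3] in the following form: if $u,v\in L^1(0,L)$, $u*v=0$ a.e. on $(0,L)$, and $0\in\operatorname{supp}v$, then $u=0$ a.e.

## 3. Homogeneous Lévy copulas

We first study (4) for a general non-constant $R\ge0$. Put

$$m=\mathbb ER\in(0,\infty],\qquad \beta=\sup\{p:\mathbb ER^p<\infty\}.$$

Assume $\beta>0$ and fix $\gamma\in(0,\beta)$. If $m<\infty$, write $X=R-m$ and $X_j=R^{(j)}-m$.

Let $\mathscr G$ be the space of functions $G$ on $[0,\infty)^2$ such that:

- $G$ and $\partial_bG$ are continuous and $O((1+b)^\gamma)$, uniformly for bounded $a$;
- (4) holds for all $n$ and all $x_j\ge0$.

If $G\in\mathscr G$ and $x\ge0$, then $G_x(a,b):=\mathbb E\,G(a+x,b+xR)$ also belongs to $\mathscr G$.

Call $R$ *exceptional* if $1<\beta<2$ and $M_+(z)=\mathbb E[X^z;X>0]$ extends from $0<\operatorname{Re}z<\beta$ to a meromorphic function on $\operatorname{Re}z>0$ whose poles all lie in $\{\beta,2\beta,3\beta,\dots\}$. A variable with finite variance or infinite mean is never exceptional.

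**Proposition 2.** *Let $G\in\mathscr G$.*

(i) *If $m=\infty$, then $G(0,b)=0$ for all $b\geq 0$.*

(ii) *If $m<\infty$ and $a>0$, then $g(u)=G(a,(ma+u)_+)$ satisfies $\mathbb E\,g(\sum_jx_jX_j)=0$ whenever $x_j\geq0$ and $\sum_jx_j\le a$.*

(iii) *If $m<\infty$, $\beta<\infty$ and $R$ is not exceptional, then for each $a>0$ the function $G(a,\cdot)$ is a polynomial of degree at most γ on $[ma,\infty)$.*

This is a completeness statement in the spirit of Hoeffding [6]. He considers rich families of laws with prescribed moments, whereas here only weighted sums from a single law are available.

**Proof.** (i) Here $\beta\le1$. Choose $\gamma<p<p'<\beta$ and set

$$\ell(x)=\mathbb E[1\wedge xR],\qquad I(x)=\int_0^x\ell(u)u^{-1-p}du.$$

As $x\downarrow0$ we have $\ell(x)/x\to\infty$ and $I(x)=O(x^{p'-p})$. The latter rules out $xI'(x)/I(x)\to0$. Hence there are $x_k\downarrow0$ with $x_k^pI(x_k)\le C\ell(x_k)$. Moreover,

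$$x^pI(x)=\mathbb E\int_0^1(1\wedge uxR)\,u^{-1-p}du\ \ge\ \mathbb E[(xR)^p;\,xR>1].$$

Let $n_k=\lceil1/\ell(x_k)\rceil$ and $S_k=x_k\sum_{j\le n_k}R^{(j)}$. Then $n_kx_k\to0$. Separating the summands that exceed one from the rest gives

$$\mathbb ES_k^p\le(n_k\ell(x_k))^p+Cn_k\ell(x_k)=O(1).$$

Also $\mathbb Ee^{-S_k}\le(1-\ell(x_k)/2)^{n_k}\le e^{-1/2}$. A subsequence therefore converges in law to some $S$ with $\mathbb ES^p<\infty$ and $\mathbb P(S>0)>0$.

By (4) and uniform integrability, $\mathbb E\,G(0,cS)=0$ for all $c>0$. Since $G(0,0)=0$, we have $|G(0,b)|\le C(b\wedge b^\gamma)$. Integrating against $c^{-z-1}dc$ gives

$$\mathbb E[S^z]\int_0^\infty G(0,b)\,b^{-z-1}db=0,\qquad\gamma<z<p.$$

Uniqueness of Mellin transforms proves (i).

(ii) In (4), append $k$ weights equal to $(a-\sum_jx_j)/k$, and let $k\to\infty$. The law of large numbers gives the claim. Uniform integrability holds because $\mathbb ER^p<\infty$ for some $p\ge1$ with $p>\gamma$.

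(iii) See Appendix A. □

A tilt has *moderate growth* if, for some $C,L>0$ and $0<\gamma<\sigma$,

$$h(s,t)\le C\,(s^{-L}+t^{-L}+s^\gamma+t^\gamma).$$

These are the bounds by integrable powers of the two masses.

**Theorem 3.** *Let the Lévy copula be homogeneous, with neither jump ratio constant, and let $h$ be a tilt of moderate growth. Suppose that at least one of the following holds:*

(a) *neither jump ratio is exceptional;*

(b) *$h$ is convex in each variable, or concave in each variable.*

*Then $h$ is not admissible.*

**Proof.** Suppose that $h$ is admissible. We derive a contradiction from the Taylor series of $H$ at the origin.

*Step 1: smoothness.* Write $\boldsymbol T=\boldsymbol T'+\boldsymbol T''$ with independent summands, where $\boldsymbol T''$ has Lévy measure $\frac12\nu$ restricted to $\{|v|\le1\}$. The Lévy measure of $\boldsymbol T'$ lies between $\frac12\nu$ and ν, so its coordinates have finite moments of orders $-L$ and γ. Thus $\mathbb E\,h(\boldsymbol T'+v)\le C(1+|v|)^\gamma$ on the closed quadrant.

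Since ν is not carried by a line, homogeneity gives, for $|\xi|\ge1$,

$$\int_{|v|\le1}(1-\cos\langle\xi,v\rangle)\,\nu(dv)\ge c\int_{|v|\le1/|\xi|}\langle\xi,v\rangle^2\,\nu(dv)\ge c'|\xi|^\sigma .$$

All derivatives of positive order of the characteristic exponent of $\boldsymbol T''$ are bounded. Hence $\boldsymbol T''$ has a Schwartz density. It follows that $H$ is smooth on the closed quadrant, with every derivative $O((1+|v|)^\gamma)$.

By continuity, (4) holds everywhere, so $G=H-F\in\mathscr G$. Let $H_N$ be the homogeneous part of degree $N$ of the Taylor series of $H$ at the origin.

*Step 2: one marginal.* We claim that $H_N\ne0$ for all $N$, and that one of the following holds.

- (A) There is $J$ such that every $H_N$ has degree less than $J$ in $b$.
- (B) $R_1$ is bounded and symmetric about its mean $m_1$, and $H_N(a,b)+H_N(a,2m_1a-b)=2F_Na^N$ for all $N$.

Write $R=R_1$, and suppose first that $m=\infty$. Let $K\in\mathscr G$ be smooth, with every derivative $O((1+b)^\gamma)$ for bounded $a$. Proposition 2(i), applied to $K$ and $K_x$, gives

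$$\mathbb E[K(x,xR)-K(0,xR)]=0.$$

Dividing by $x$ and letting $x\downarrow 0$ yields $\partial_aK(0,0)=0$. Applying this to the iterates $K_{x_1\cdots x_n}$ shows that $\partial_aK\in\mathscr G$. By induction, $\partial_a^iG(0,\cdot)=0$ for all $i$. Hence $H_N=F_Na^N$, and (A) holds.

Now let $m<\infty$. Proposition 2(ii) gives $H(a,ma)=F(a)$, so $H_N(1,m)=F_N\ne0$.

Under (b), the identity $\mathbb EH(a,aR)=H(a,ma)$ is an equality case of Jensen's inequality. Thus $\partial_b^2H$ vanishes on an open sector with vertex at the origin, and (A) follows. Under (a) with $\beta<\infty$, Proposition 2(iii) gives $\partial_bH=0$ on $\{b>ma\}$, and (A) follows again.

There remains the case $\beta=\infty$. Taylor expansion in Proposition 2(ii) gives

$$\partial_b^nG(a,ma)\ \mathbb E(x_1X_1+x_2X_2)^n=0\qquad(n\ge0,\ x_1,x_2\ge0).$$

The derivative therefore vanishes for all even $n$. If $\mathbb EX^k\ne0$ for some odd $k$, the coefficient of $x_1^kx_2^{n-k}$ shows that it also vanishes for odd $n\ge k$. This gives (A).

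Otherwise $\mathbb EX_+^k=\mathbb EX_-^k\le m^k$ for all odd $k$. Then $X$ is bounded, and it is symmetric because its odd moments vanish. The Taylor series of $G$ in the variables $(a,b-ma)$ is odd in the second variable, which is (B).

*Step 3: both marginals.* Step 2 also applies with the coordinates exchanged. If (A) holds for both marginals, then $H_N=0$ for large $N$, a contradiction.

Suppose (A) holds for the first marginal and (B) for the second. The polynomial $P(a)=H_N(a,1)$ is divisible by $a^{N-J+1}$ and satisfies $P(a)+P(2m_2-a)=2F_N$. Hence $P'$ has zeros of order at least $N-J$ at $0$ and at $2m_2>0$. For $N\ge2J$ this forces $P'=0$, so $P=0$, a contradiction. The reverse case is identical.

Finally, suppose (B) holds for both. Consider the involutions

$$r_1(a,b)=(a,2m_1a-b),\qquad r_2(a,b)=(2m_2b-a,b).$$

They preserve $\bar\nu(A)=\nu(A)+\nu(-A)$. For $r_1$, this follows on $\{a\ne0\}$ from the symmetry of $R_1$, and on $\{a=0\}$ because $r_1v=-v$ there.

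The group $\mathcal D$ that they generate is bounded, since its transposes preserve $\int(1-\cos\langle\xi,v\rangle)\bar\nu(dv)\asymp|\xi|^\sigma$. Choose a $\mathcal D$-invariant inner product, and let $\omega_1,\omega_2$ represent the linear forms $a,b$ in it. Then $r_i$ is the orthogonal reflection fixing $\omega_i$. If $\phi\in(0,\pi)$ is the angle between $\omega_1$ and $\omega_2$, then $\mathcal D$ contains the rotation by $2\phi$.

The sector $\{a>0>b\}$ has opening φ and is $\bar\nu$-null. So $\bar\nu$ is not invariant under any rotation by an angle in $(0,\phi)$. In particular $\phi=k\pi/n$ with $k,n$ coprime, and $\mathcal D$ is dihedral of order $2n$.

Sum the two identities (B), with $N=n$, over $\mathcal D$. Their left sides agree, so by (2)

$$\sum_{r\in\mathcal D}(a\circ r)^n=\sum_{r\in\mathcal D}(b\circ r)^n.$$

On the unit circle this reads

$$|\omega_1|^n\sum_{j=1}^n\cos^n\Big(t-\frac{2\pi j}n\Big)=|\omega_2|^n\sum_{j=1}^n\cos^n\Big(t-\phi-\frac{2\pi j}n\Big).$$

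The coefficients of $e^{int}$ give $|\omega_1|^n=(-1)^k|\omega_2|^n$. Thus $k$ is even and $n$ is odd. Being invariant under the rotations by $2\pi/n$ and π, the measure $\bar\nu$ is invariant under the rotation by $\pi/n<\phi$. This is the final contradiction. □

Condition (a) covers the dependent stable vectors of [13] with a fixed sharing proportion in $(0,1)$, whose ratios are Bernoulli variables. Condition (b) covers mixtures of the exponentials $e^{-us-vt}$ of moderate growth. Such a mixture representation underlies the latent-variable calculations of [11].

Exceptional laws do exist. For $1<\beta<2$, the Mittag-Leffler function $E_\beta(s^\beta)$ is the Laplace transform of a centred variable $X\ge-1$, by Simon [16, Theorem B(c)]. For this variable

$$M_+(z)=\frac{\sin(\pi z(1-1/\beta))}{\beta\sin(\pi z/\beta)}.$$

We do not know whether Theorem 3 holds without (a) or (b).

## 4. Lévy–Clayton copula

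Consider the copula $C_\lambda(x_1,x_2)=(x_1^{-\lambda}+x_2^{-\lambda})^{-1/\lambda}$ and put $\kappa=\lambda\sigma$. By [11, Eq. (14)], ν has a density proportional to

$$(xy)^{\kappa-1}(x^\kappa+y^\kappa)^{-2-1/\lambda}.$$

Both jump ratios have the law

$$\mathbb P(R>r)=(1+r^\kappa)^{-\beta/\kappa},\qquad\beta=\sigma+\kappa.\tag{5}$$

The explicit formulas of [11] concern $\lambda=1/\sigma$. For this family no assumption on the tilt is needed.

**Theorem 4.** *Let $0<\sigma<1$, $\theta>-\sigma$, $\theta\ne0$ and $\lambda>0$. For the Lévy–Clayton copula $C_\lambda$ there is no admissible tilt.*

**Proof.** Fix $0<\eta<\min(\sigma,\sigma+\theta)$ and put $\gamma=\beta-\eta$.

*Step 1: $R$ is not exceptional.* Suppose $1<\beta<2$, and let $\delta=1\wedge\kappa$. Expanding (5) at $r=x+m$ gives

$$\mathbb P(X>x)=x^{-\beta}-c\,x^{-\beta-\delta}+O(x^{-\beta-\delta-\epsilon})$$

for some $\epsilon>0$, where $c=\beta m\mathbb 1_{\kappa\ge1}+(\beta/\kappa)\mathbb 1_{\kappa\le1}>0$. Hence $M_+(z)=z\int_0^\infty x^{z-1}\mathbb P(X>x)\,dx$ has a pole at $\beta+\delta\in(\beta,2\beta)$.

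*Step 2: if $K\in\mathscr G$ and $a>0$, then $K(a,\cdot)$ is a polynomial of degree at most γ on all of $[0,\infty)$.*

Let $m<\infty$. By Proposition 2(iii) there is such a polynomial $P$ for which $g=K(a,\cdot)-P$ vanishes on $[ma,\infty)$. For $0<x<a$, apply the same result to $K_x$ at $a-x$. It shows that $b\mapsto\mathbb E\,g(b+xR)$ is a polynomial on $[m(a-x),\infty)$. This polynomial vanishes for $b\ge ma$, so it is zero. Letting $x\uparrow a$ gives

$$\mathbb E\,g(b+aR)=0,\qquad b>0.\tag{6}$$

Since $0\in\operatorname{supp}R$, Titchmarsh's theorem applied to $g(ma-\cdot)$ gives $g=0$.

Let $m=\infty$. Proposition 2(i), applied to $K_a$, gives (6) with $g=K(a,\cdot)$. Now $\kappa<1$, so (5) is completely monotone, and so is the density of $aR$. Its Laplace transform $\mathcal L$ is therefore a Stieltjes function. The reciprocal of a non-zero Stieltjes function is a Bernstein function [15, Theorem 7.3], so

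$$\frac1{\mathcal L(s)}=1+d_0s+\int_0^\infty(1-e^{-sy})\,\Lambda(dy).$$

For $\gamma<p<\beta$ we have $1/\mathcal L(s)-1=O(s^p)$ at zero, and hence $\Lambda(y,\infty)=O(y^{-p})$ at infinity. Given $\varphi\in C_c^\infty(0,\infty)$, put

$$\chi=\varphi+d_0\varphi'+\int_0^\infty\big(\varphi-\varphi(\cdot-y)\big)\Lambda(dy).$$

This function is supported in $(0,\infty)$ and integrable against $(1+b)^\gamma$. Comparing Laplace transforms shows that $\chi*\mathrm{law}(aR)=\varphi$. By (6),

$$\int g\varphi=\int\chi(b)\,\mathbb E\,g(b+aR)\,db=0 .$$

Thus $g=0$.

*Step 3: admissibility controls growth.* Suppose $h$ is admissible, and let $G=H-F$. For $x$ in a compact set $I\subset(0,\infty)$, the density of ν is comparable to

$$e(y)=\min(y^{\kappa-1},y^{-1-\beta}).$$

Apply (3) with $n=1$ twice: with $\mathbb 1_I$ in the first coordinate, and with $y^\eta\mathbb 1_{y>1}$ in the second. The latter integral is finite because $F(y)=O(y^{-\theta})$ and $\eta<\sigma+\theta$. We obtain

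$$\int_I\int_0^\infty|G(x,y)|\,w(y)\,dy\,dx<\infty,\qquad w(y)=\min(y^{\kappa-1},y^{-1-\gamma}).\tag{7}$$

*Step 4: regularization.* Fix $n$ with $n\kappa\ge\kappa+3$. Let $W=\sum_{j\le n}U_j(1,R^{(j)})$, where the $U_j$ are further independent variables with a smooth density supported in $[1,2]$.

The density of one summand, and its images under products of the operators $\partial_x$ and $\partial_y\,y$, are $O(e(y))$. The operator $\partial_y\,y$ obeys the Leibniz rule for convolution, and $e^{*n}(y)=O(\min(y^{n\kappa-1},y^{-1-\beta}))$. So the density $q$ of $W$ is $C^1$, is supported in $[n,2n]\times[0,\infty)$, and satisfies

$$q+|\partial_yq|\le C\min(y^{\kappa+1},y^{-1-\beta}).\tag{8}$$

For $0<\epsilon<1$ define

$$G^\epsilon(a,b)=\frac1\epsilon\int_1^{1+\epsilon}\mathbb E\,G\big(c(a,b)+\epsilon W\big)\,dc=\iint G(x,y)\,Q(a,b;x,y)\,dx\,dy .$$

For fixed ε and bounded $a$, the kernel $Q$ vanishes unless $x$ lies in a fixed compact subset of $(0,\infty)$. Furthermore,

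$$Q+|\partial_bQ|\le C(1+b)^\gamma w(y).$$

For $y\le1$ and for $y>4(1+b)$, this is immediate from (8). In the remaining range, integration in $c$ gives the bound $C/(1+b)$, which suffices.

By (7) and dominated convergence, $G^\epsilon$ has the regularity and growth required in $\mathscr G$. It satisfies (4) almost everywhere by Fubini's theorem, and everywhere by continuity. Step 2 gives $\partial_b^JG^\epsilon=0$, where $J=\lfloor\gamma\rfloor+1$.

*Step 5: conclusion.* For $\chi\in C_c^\infty((0,\infty)^2)$ we have $\int G^\epsilon\chi=\int G\chi^\epsilon$, where

$$\chi^\epsilon(v)=\frac1\epsilon\int_1^{1+\epsilon}c^{-2}\,\mathbb E\,\chi\big((v-\epsilon W)/c\big)\,dc.$$

These functions converge pointwise to χ as $\epsilon\downarrow0$. They vanish outside a fixed set $I\times[y_0,\infty)$ with $y_0>0$. By (8), they are $O((1+y)^{-1-\beta})$ uniformly in ε. Hence (7) implies $G^\epsilon\to G$ as distributions.

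Thus $\partial_b^JH=0$, and by symmetry $\partial_a^JH=0$. So $H$ agrees almost everywhere with a polynomial of degree at most $\gamma<\beta$ in each variable. Since $R$ has a density and $F(a)=\mathbb EH(a,aR)$ for almost every $a$, the function $F$ is a polynomial. This contradicts (2). □

## 5. A vector with exact Poisson–Dirichlet marginals

We now give up homogeneity. Fix $c>0$, and choose τ so large that the gamma intensity $\rho^*(dx)=c\,x^{-1}e^{-\tau x}dx$ satisfies $\rho^*\le\rho/2$. Following the additive scheme of [13], set

$$\tilde\mu_i=\mu_0+\mu_i^*,\qquad i=1,2.\tag{9}$$

Here $\mu_0,\mu_1^*,\mu_2^*$ are independent CRMs with base measure α and jump intensities $\rho-\rho^*$, $\rho^*$ and $\rho^*$. Each $\tilde\mu_i$ is σ-stable. The two measures share infinitely many atoms, and each has infinitely many atoms of its own. These last properties persist under any tilt.

Write $S=\mu_0(\mathbb X)$ and $Z_i=\mu_i^*(\mathbb X)$. Each $Z_i$ is gamma distributed with shape $c$ and rate τ.

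**Theorem 5.** *Let $\theta>0$. The vector (9) has an admissible tilt if and only if $c<1$. In that case one may take*

$$h(s,t)=\int_0^\infty V(r-s)\,V(r-t)\,\varpi(r)\,dr,\qquad\varpi(r)=-\mathbb Ef'(r+Z_1),\tag{10}$$

*where $V(u)=0$ for $u\le0$, and*

$$V(u)=1+\frac c{\Gamma(1-c)}\int_{\tau u}^\infty x^{-1-c}e^{-x}dx\qquad\text{for }u>0.$$

**Proof.** Let $c<1$. The Laplace transform of $V$ is $s^{-1}(1+s/\tau)^c$. Hence

$$\mathbb E\,V(u-Z_i)=\mathbb 1_{u>0}\quad\text{for almost every }u.\tag{11}$$

This is an instance of the classical relation between the potential measure and the Lévy tail of a killed subordinator [2, Chapter III]. All factors in (10) are non-negative. Using (11) twice, together with $T_1\ge S$, we get

$$\begin{aligned}\mathbb E[h(\boldsymbol T)\mid\mu_0,\mu_1^*]&=\int V(r-T_1)\,\mathbb 1_{r>S}\,\varpi(r)\,dr\\&=\int V(r-T_1)\,\varpi(r)\,dr=-\int_{T_1}^\infty f'(r)\,dr=f(T_1).\end{aligned}$$

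By symmetry and Lemma 1, $h$ is an admissible tilt.

Now let $c\ge1$ and suppose that $h$ is admissible. We first show that

$$\mathbb E\,h(s,u+Z_2)=f(s)\qquad\text{for almost every }0<u<s.\tag{12}$$

Fix $A>0$ and put

$$\zeta(u,z)=\big[\mathbb E\,h(u+z,u+Z_2)-f(u+z)\big]\mathbb 1_{u+z\le A}.$$

Then $\zeta(S,Z_1)$ is integrable, and its conditional expectation given $\tilde\mu_1$ is zero.

Let $q_0$ and $q_1$ be the densities of $S$ and $Z_1$. The variable $S$ is the sum of a positive stable variable and an independent non-negative variable whose support contains 0. Positive stable densities are smooth, unimodal and positive on $(0,\infty)$ [20]. Hence $q_0$ is bounded, continuous, positive on $(0,\infty)$ and non-decreasing near zero. It follows that $q_0(u-a)\le Cq_0(u)$ for $a\ge0$ and $u\le A$. Since $c\ge1$, also $q_1(z-y)\le e^{\tau A}q_1(z)$ for $y\ge0$ and $z\le A$. By dominated convergence,

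$$K(a,y)=\iint\zeta(u,z)\,q_0(u-a)\,q_1(z-y)\,du\,dz$$

is bounded and continuous on $[0,\infty)^2$.

Given $\tilde\mu_1$, its jumps belong to $\mu_1^*$ independently, a jump of size $x$ with probability $\pi(x)=(d\rho^*/d\rho)(x)$. The Mecke argument of Lemma 1, with bounded test functions supported away from zero, gives

$$\mathbb E\,K\Big(\sum_jx_j(1-B_j),\ \sum_jx_jB_j\Big)=0,$$

where the $B_j$ are independent Bernoulli$(\pi(x_j))$ variables. By continuity this holds for all $x_j\ge0$.

Take $n$ weights equal to $a/n$ and one weight equal to $y$. Since $\pi(0+)=0$, letting $n\to\infty$ yields

$$(1-\pi(y))\,K(a+y,0)+\pi(y)\,K(a,y)=0 .$$

The choice $y=0$ gives $K(\cdot,0)=0$, and then $K\equiv0$. The function ζ has bounded support and is integrable away from the axes. Titchmarsh's theorem, applied in each variable, gives $\zeta=0$ almost everywhere. This proves (12).

Write $Z_i$ as an independent sum of an exponential variable of rate τ and a gamma variable $Z_i'$ of shape $c-1$, with $Z_i'=0$ if $c=1$. Put $h^*(s,t)=\mathbb E\,h(s+Z_1',t+Z_2')$ and $f^*(s)=\mathbb Ef(s+Z_1')$. By (12),

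$$\int_u^\infty h^*(s,t)\,\tau e^{-\tau t}dt=e^{-\tau u}f^*(s)\qquad\text{for almost every }0<u<s.\tag{13}$$

Differentiating in $u$ gives $h^*(s,t)=f^*(s)$ for almost every $t<s$. The second marginal gives the symmetric statement, so $h^*(s,t)=f^*(s\vee t)$ almost everywhere. But $f^*$ is strictly decreasing, so the left side of (13) is strictly smaller than the right side. □

For $c<1$ the construction extends to $d$ samples with the same proof, using $\prod_{i\le d}V(r-T_i)$ in (10). It also applies to any continuously differentiable decreasing $f$ that vanishes at infinity and has $\mathbb Ef(T_1)=1$. For instance, exponential $f$ gives normalized generalized gamma marginals.

## Appendix A. Proof of Proposition 2(iii)

The orders of the fractional derivatives that vanish at the origin for every solution will be shown to form a semigroup. A count of zeros then limits its density. Such counts are classical in Müntz-type completeness problems; see Fuchs [3].

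Fix $p\ge1$ with $p>\gamma$ and $\mathbb E|X|^p<\infty$. For $g:\mathbb R\to\mathbb C$ let $\|g\|=\sup_u|g(u)|(1+|u|)^{-\gamma}$. Let $\mathscr V$ consist of the continuous $g$ with $\|g\|<\infty$ such that, for some $\epsilon(g)>0$,

$$\mathbb E\,g\Big(\sum_jx_jX_j\Big)=0\qquad\text{whenever }x_j\ge0,\ \sum_jx_j\le\epsilon(g).$$

Let $\mathscr V^*$ consist of the smooth $g\in\mathscr V$ such that, for every $s>1$, there is $C$ with $\|g^{(n)}\|\le C^{n+1}n!^s$ for all $n$. By part (ii), it suffices to show that every $g\in\mathscr V$ is a polynomial of degree at most γ on $[0,\infty)$.

**Lemma 6.** *Every $g\in\mathscr V$ is a pointwise limit of members of $\mathscr V^*$.*

**Proof.** We adapt the usual infinite-convolution construction [7, Section 1.3]. Let $U_j$ be further independent uniform variables on $(0,1)$, and let $c_j=1/(j\log^2(j+1))$. Put

$$Z=\sum_jc_jU_jX_j,\qquad Z^*=\sum_jc_j|U_jX_j|.$$

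Both series converge in $L^p$. Hence $g_\delta=\mathbb E\,g(\cdot+\delta Z)$ lies in $\mathscr V$ for small $\delta>0$, and $g_\delta\to g$ pointwise.

On $(0,\infty)$, the law of $U_jX_j$ has density $\mathbb E[X^{-1};X>u]$, which is bounded below near zero. This law is therefore a mixture giving positive weight to some smooth compactly supported density φ. Let $j_1<j_2<\cdots$ be the random indices at which that component is chosen.

Condition on these indices, and place one derivative on each of the first $n$ smooth convolution factors. Since $c_j^{-1}\le C_sj^s$,

$$\|g_\delta^{(n)}\|\le C\,\mathbb E\Big[(1+Z^*)^\gamma\prod_{l\le n}\frac{\|\varphi'\|_1}{\delta c_{j_l}}\Big]\le C^{n+1}\,\mathbb E\big[(1+Z^*)^\gamma j_n^{sn}\big].$$

The index $j_n$ is a sum of $n$ independent geometric variables. So $\mathbb Ee^{tj_n}\le C^n$ for some $t>0$, and $\mathbb Ej_n^{rsn}\le(Cn)^{rsn}$ for each fixed $r\geq1$. Hölder's inequality, with exponent $p/\gamma$ on the first factor, shows that $g_\delta\in\mathscr V^*$. □

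Let $g$ be smooth, with all $\|g^{(k)}\|$ finite. For $\operatorname{Re}z>\gamma$, let $D^zg(u)$ be the distribution $y_+^{-z-1}/\Gamma(-z)$ applied to $g(u+\cdot)$. Explicitly, for any integer $n>\operatorname{Re}z$,

$$\begin{aligned}\Gamma(-z)D^zg(u)={}&\int_0^1\Big(g(u+y)-\sum_{k<n}\frac{g^{(k)}(u)}{k!}y^k\Big)y^{-z-1}dy\\&+\sum_{k<n}\frac{g^{(k)}(u)}{k!\,(k-z)}+\int_1^\infty g(u+y)\,y^{-z-1}dy.\end{aligned}\tag{A.1}$$

This operator is holomorphic in $z$ and commutes with translations and derivatives. It satisfies

$$D^kg=(-1)^kg^{(k)},\qquad D^zD^w=D^{z+w}.$$

These standard identities for test functions (see [7, Chapter III]) extend to our $g$ by truncation and dominated convergence.

By (A.1) and Stirling's formula, on each closed vertical strip in $\gamma<\operatorname{Re}z<n$,

$$\|D^{x+iy}g\|\le C(1+|y|)^Ce^{\pi|y|/2}\max_{k\le n}\|g^{(k)}\|.\tag{A.2}$$

In particular, $D^z$ and its $z$-derivatives preserve the derivative bounds defining $\mathscr V^*$.

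Put $\Phi_g(z)=D^zg(0)$, and let $P_n$ be the Taylor polynomial of $g$ of degree $n$ at zero. Then

$$\Gamma(-z)\Phi_g(z)=\int_0^\infty(g-P_n)(y)\,y^{-z-1}dy,\qquad n\vee\gamma<\operatorname{Re}z<n+1.\tag{A.3}$$

**Lemma 7.** *Let $g\in\mathscr V^*$ with $\Phi_g\not\equiv0$. Let $z_k$ be its zeros, counted with multiplicity, in a region $\{\operatorname{Re}z\ge\gamma+2,\ |\arg z|\le\vartheta_0\}$ with $\vartheta_0<\pi/2$. Then*

$$\limsup_{r\to\infty}\frac1{\log r}\sum_{|z_k|\le r}\operatorname{Re}\frac1{z_k}\le1 .$$

**Proof.** Set $\Psi(z)=\Phi_g(z+\gamma+1)$. Split off an integer number of derivatives and use (A.2). For each $s>1$ and all $x\ge0$, this gives

$$\log|\Psi(x+iy)|\le sx\log(1+x)+\tfrac\pi2|y|+C\big(x+\log(2+|y|)\big).$$

Carleman's formula [17, Section 3.7] for the zeros $w$ of Ψ in the right half-plane states that

$$\begin{aligned}\sum_{1\le|w|\le r}\Big(1-\frac{|w|^2}{r^2}\Big)\operatorname{Re}\frac1w={}&\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|\Psi(re^{i\vartheta})|\cos\vartheta\,d\vartheta\\&+\frac1{2\pi}\int_1^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|\Psi(iy)\Psi(-iy)|\,dy+O(1).\end{aligned}$$

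The right side is at most $\frac{s+1}2\log r+O(1)$, and the terms on the left are non-negative. Apply this at radius $Lr$, retain only the zeros with $|w|\le r$, and divide by $\log r$. Let $r\to\infty$, then $L\to\infty$ and $s\downarrow1$. In the given sector, the shift by $\gamma+1$ changes each term by a factor tending to one. □

**Proof of Proposition 2(iii).** Suppose first that $\Phi_g\equiv0$ for all $g\in\mathscr V^*$. By (A.3) and Mellin uniqueness, each such $g$ is a polynomial on $[0,\infty)$. Its degree is at most γ because $\|g\|<\infty$. Lemma 6 extends this to $\mathscr V$, as required.

It remains to assume that some $\Phi_g\not\equiv0$ and to deduce that $R$ is exceptional.

*The common zeros.* For $\operatorname{Re}z>\gamma$, let $o(z)$ be the least order of vanishing of $\Phi_g$ at $z$, over $g\in\mathscr V^*$. Put $\mathcal E=\{z:o(z)\ge1\}$.

Take $z\in\mathcal E$, $0\le k<o(z)$ and $g\in\mathscr V^*$, and set $g^\sharp=\partial_z^kD^zg$. If $Y=\sum_jx_jX_j$ with $\sum_jx_j<\epsilon(g)$, then $g_Y=\mathbb E\,g(\cdot+Y)$ belongs to $\mathscr V^*$. Therefore

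$$\mathbb E\,g^\sharp(Y)=\Phi_{g_Y}^{(k)}(z)=0,$$

so $g^\sharp\in\mathscr V^*$. Since $\Phi_{g^\sharp}(w)=\Phi_g^{(k)}(z+w)$, we conclude that

$$o(z+w)\ge o(z)+o(w)-1,\qquad z,w\in\mathcal E.$$

Thus $\mathcal E$ is an additive semigroup. It is also closed under conjugation. Lemma 7 now has three consequences.

1. We have $o(z)=1$ on $\mathcal E$. Otherwise $o(nz)\ge n+1$ for all $n$, and the sum in Lemma 7 grows at least linearly.
2. Any $z,w\in\mathcal E$ have rational ratio. Otherwise the points $jz+kw$, with $j,k\geq1$, are distinct, and the sum again grows at least linearly. Taking $w=\bar z$ shows that $\mathcal E$ is real.
3. The group generated by two points of $\mathcal E$ is $d\mathbb Z$ with $d\ge1$, because $\mathcal E$ contains all large multiples of $d$.

*The poles of $M_+$.* Choose an integer $n\ge0$ and a non-empty open interval $I\subset(\gamma,\beta)\cap(n,n+1)$. If $\beta>2$, choose $n\ge2$.

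For $g\in\mathscr V^*$ and $t\in I$ we have $|g-P_n|(u)\le C|u|^t$ on $\mathbb R$. Since $\mathbb E\,g(xX)=0$ for small $x\geq 0$, the polynomial $\mathbb EP_n(xX)$ is $O(x^t)$ at zero. Its degree is at most $n<t$, so

$$\mathbb EP_n(xX)\equiv0.\tag{A.4}$$

Let $\check g(u)=g(-u)$ and $M_-(z)=\mathbb E[|X|^z;X<0]$. By (A.3), (A.4) and Fubini's theorem, for $\operatorname{Re}z\in I$,

$$\Phi_g(z)M_+(z)+\Phi_{\check g}(z)M_-(z)=\frac1{\Gamma(-z)}\int_{\epsilon(g)}^\infty\mathbb E\,g(xX)\,x^{-z-1}dx.\tag{A.5}$$

The right side is holomorphic on $\operatorname{Re}z>\gamma$. So is $M_-$, because $X\ge-m$. Choosing $g$ with $\Phi_g\not\equiv0$ continues $M_+$ meromorphically to $\operatorname{Re}z>0$. Then (A.5) holds throughout $\operatorname{Re}z>\gamma$ for every $g\in\mathscr V^*$, and every pole of $M_+$ lies in $\mathcal E$.

No pole is an integer. Indeed, at an integer pole $k$ we would have $g^{(k)}(0)=0$ for all $g\in\mathscr V^*$, and hence $\Phi_{\check g}(k)=0$. The right side of (A.5) also vanishes at $k$. So $\Phi_gM_+$ would vanish there, forcing $o(k)\ge2$, contrary to consequence 1.

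By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence [18, Chapter II, Theorem 5b]. Apply this to $\mathbb E[X^z;X>1]$. It follows that β is a pole of $M_+$. Hence $\beta\in\mathcal E$ and β is not an integer. Since $m<\infty$, we have $\beta>1$.

Suppose $\beta>2$. Then (A.4) gives $g''(0)=0$ for all $g\in\mathscr V^*$. Applying this to each $g_Y$ shows that $g''\in\mathscr V^*$, so $\beta+2\in\mathcal E$. The group generated by β and $\beta+2$ is $d\mathbb Z$ with $d\ge1$, and it contains 2. Thus $d\in\{1,2\}$ and β is an integer, a contradiction.

Therefore $1<\beta<2$. For any $z\in\mathcal E$, the group generated by β and $z$ is $d\mathbb Z$ with $d\ge1$, which forces $d=\beta$. All poles of $M_+$ are thus multiples of β, and $R$ is exceptional. □
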